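# Learning to Lead a Fickle Follower: Hidden Trust in Leader-Follower Games with Policy Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who recommends a policy seldom knows how much weight the recommendation will receive. We study leader-follower games in which the follower chooses this weight anew after every announcement and never reveals it. The leader must control both her regret and her violation of incentive compatibility over $T$ rounds. For games of any fixed size, we determine the minimax rate up to logarithms, in terms of $T$ and a cap $K\in[1,\infty]$ on the follower's trust. If the follower has two actions, the rate is $\min\{K^{1/4}\sqrt T,\,T^{3/5}\}$. If he has three or more, the rate is $\sqrt T$, even when $K=\infty$. The larger game is easier because a third action lets the leader plant a harmless error in her recommendation and use the follower's correction of it as a yardstick. For finite $K$ we also obtain $\widetilde O(Kd\sqrt T)$ absolute regret, where $d$ is the number of action pairs. This removes the linear misspecification term from the existing guarantee.

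## 1 INTRODUCTION

Incentive compatibility (IC) requires that an agent who receives a recommendation be willing to carry it out. Anonymous (2026) introduced a leader-follower game in which this constraint must be learned. The leader commits to a policy $\pi$ and recommends a policy $y$. The follower maximizes his entropy-regularized reward minus a penalty $\tau\,\mathrm{KL}(\nu\|y)$ for departing from $y$. We call $\tau$ his *trust*.

When $\tau$ and the rationality parameter $\eta$ are known constants, their algorithm has regret and IC violation $\widetilde O(d^2\sqrt T)$. When these parameters are known up to an error $\zeta$, their bound gains a term $\zeta T$, which they attribute to intrinsic bias.

The equilibrium of this game does not depend on $\tau$. Trust changes how far the follower moves away from a wrong recommendation, but it does not change which recommendation is right. The leader's goal therefore remains well defined if trust fluctuates, or reacts to what is being recommended. This leads to our question:

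*How well can the leader learn if the follower decides how much to trust each recommendation after seeing it?*

**Challenges** (1) *No usable likelihood*: every round has its own hidden parameter, which may depend on the leader's action. (2) *Ambiguous feedback*: a small deviation can mean an accurate recommendation or a trusting follower. (3) *Stalled exploration*: the follower can obey an unprofitable exploratory recommendation for arbitrarily long, so that the leader pays for it and learns nothing.

**Contributions** (1) *Three or more actions*: arbitrary hidden trust leaves the rate at $\sqrt T$ (Theorem 5.1). (2) *Two actions*: the rate is $\min\{K^{1/4}\sqrt T,T^{3/5}\}$, and the lower bound needs only a follower whose trust is a fixed function of the current announcement (Theorem 5.2). (3) *No misspecification bias*: bounded trust allows absolute regret $\widetilde O(Kd\sqrt T)$, and the factor $K$ is necessary (Theorem 5.3).

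## 2 RELATED WORK

The response model and the three notions of regret are due to Anonymous (2026), who build on Chen et al. (2023). The closest later work is Zhang (2026), who obtains minimax leading regret in Markov games with unknown $\eta$ by learning the product of $\eta$ and the follower's reward. We use the same parametrization, as well as the sparsity of optimal commitments exploited there. That model has no recommendations, so it corresponds to $\tau=0$.

Partial adherence to advice is studied by Grand-Clément & Pauphilet (2022) in planning and by Cai & Zhang (2024) in bandits. In the latter work, trust follows a specified update rule and compliance is observed. Lykouris et al. (2020) let an adversary rescale rewards by a hidden factor that is common to all arms, whereas our factor can depend on the action. Liu et al. (2023) show that optimism tolerates errors that are a small fraction of the suboptimality gap. Our distortion is unbounded, and the main task in Theorem 5.1 is to produce measurements with small relative error. Zhao et al. (2023) showed in a different model that a well-informed follower can hide information from the leader.

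Our lower bound uses the hidden-peak method for continuum-armed bandits (Kleinberg, 2004). The exponent $3/5$ is that of twice-differentiable rewards on an interval (Liu et al., 2021), although our game has only finitely many unknown rewards. Our upper bounds borrow the online Newton step (Hazan et al., 2007; Jun et al., 2017) and a packing argument from polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 LEADER-FOLLOWER GAMES WITH HIDDEN TRUST

The leader and follower have action sets $\mathcal A$ and $\mathcal B$, of sizes $m,n\ge2$, and $d=mn$. Their rewards are $u,r\in[0,1]^{\mathcal A\times\mathcal B}$. For a matrix $w$ and $\pi\in\Delta(\mathcal A)$, write $w^\pi(b)=\sum_a\pi(a)w(a,b)$. Let $S$ be the softmax map, $\sigma$ the logistic function, $e_b$ a basis vector, and $\operatorname{osc}(h)=\max_bh_b-\min_bh_b$.

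In each round $t\le T$, where $T\geq2$:

1. The leader announces $\pi_t\in\Delta(\mathcal A)$ and a recommendation $y_t=S(x_t)$.
2. The follower chooses $\tau_t\ge0$, depending arbitrarily on the game, the history and the announcement.
3. He adopts the policy $\nu_t$ maximizing $\langle r^{\pi_t},\nu\rangle+\eta^{-1}\mathcal H(\nu)-\tau_t\mathrm{KL}(\nu\|y_t)$, where $\mathcal H$ is entropy.
4. Actions $a_t\sim\pi_t$ and $b_t\sim\nu_t$ are drawn independently. The leader observes $a_t$, $b_t$ and $u(a_t,b_t)$.

With $\theta=\eta r$, the first-order conditions give
$$\nu_t=S\big(x_t+\alpha_t(\theta^{\pi_t}-x_t)\big),\qquad \alpha_t=\frac1{1+\eta\tau_t}.\tag{1}$$

The leader does not know $u$, $r$, $\eta$ or any $\tau_t$. She knows $T$, a number $H\ge\max\{1,\eta\}$, and a cap $K\in[1,\infty]$ such that $1+\eta\tau_t\le K$. Thus $\theta\in\Theta=[0,H]^d$ and $\alpha_t\in[1/K,1]$.

### 3.2 EQUILIBRIUM AND REGRET

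By (1), $\nu_t=y_t$ exactly when $y_t$ is the quantal response $S(\theta^{\pi_t})$. The best value attainable under IC is therefore
$$v^*=\max_\pi f_\theta(\pi),\qquad f_\theta(\pi)=\langle u^\pi,S(\theta^\pi)\rangle .$$
Let $\mathrm{SubOpt}_t=v^*-\langle u^{\pi_t},\nu_t\rangle$, and define
$$\mathrm{Reg}=\sum_t\mathrm{SubOpt}_t,\qquad \mathrm{Reg}^{\rm ICV}=\sum_t\mathrm{TV}(y_t,\nu_t),\qquad \mathrm{Reg}^{\rm abs}=\sum_t|\mathrm{SubOpt}_t| .$$
For fixed $m,n,H$, our object of study is
$$\mathfrak R(T,K)=\inf_{\text{leaders}}\ \sup_{u,\,r,\,\eta,\ \text{trust rules}}\ \max\{\mathbb E\,\mathrm{Reg},\ \mathbb E\,\mathrm{Reg}^{\rm ICV}\}.$$

We call $\langle u^{\pi_t},y_t\rangle$ the *promised value* of an announcement. Since $u\in[0,1]$,
$$\mathrm{SubOpt}_t\le v^*-\langle u^{\pi_t},y_t\rangle+\mathrm{TV}(y_t,\nu_t).\tag{2}$$

## 4 METHODOLOGY

Let $\tilde u$ equal $u$ on the action pairs observed so far, and $1$ elsewhere. Algorithms 1 and 2 use $\tilde u$ in place of $u$, and restart whenever a new pair is observed. We describe a single run, writing $u$ for $\tilde u$. If an instruction becomes undefined, the leader plays arbitrarily.

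### 4.1 PROBES

Set
$$M=e^{4H+2},\quad \kappa=\frac1{256Md},\quad L=\log(2nT^3),\quad \beta_k=2ne^{H+1}\sqrt{kL},\quad K'=3M^2K .$$
A *probe* at $(\pi,x)$, where $\operatorname{osc}(x)\le H+1$, repeats the announcement $(\pi,y)$ with $y=S(x)$. Let $\rho(b)$ be the number of times $b$ has been played during the probe, divided by $y(b)$. The probe *completes* at the first length $k$ for which $\operatorname{osc}(\rho)\ge\beta_k/\kappa^2$. It then returns
$$\delta=\frac{\operatorname{osc}(\rho)}{2Mk},\qquad q(b,b')=\frac{\rho(b)-\rho(b')}{\operatorname{osc}(\rho)} .$$

A probe may never complete. We will show that its IC violation over $k$ rounds is always $\widetilde O(\sqrt k)$. By (2), it then suffices to use few probes and to keep promised values high.

### 4.2 THREE OR MORE ACTIONS: OPTIMISM WITH NUDGES

There are two ways to distort a recommendation without lowering its promised value. The leader can raise the logit of her favorite follower action, or lower that of her least favorite. Hidden trust shrinks the follower's correction of this nudge and his other corrections by the same factor. Their ratio therefore reveals the error in the log-odds between any two actions that were not nudged.

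**Algorithm 1 ($n\ge3$).** Start with $\mathcal C=\Theta$ and repeat the following *phase*.

1. Choose $(\pi,\vartheta)$ maximizing $f_\vartheta(\pi)$ over $\vartheta\in\mathcal C$ and $|\operatorname{supp}\pi|\le n$.
2. Choose distinct actions $b^+,b^-,b^\circ$, where $b^+$ maximizes $u^\pi$ and $b^-$ minimizes it. Define $\Phi w=(w^\pi(b)-w^\pi(b^\circ))_{b\in\mathcal B}$.
3. For $s=\kappa,\kappa/2,\kappa/4,\dots$, probe at $(\pi,\vartheta^\pi+se_{b^+})$ and then at $(\pi,\vartheta^\pi-se_{b^-})$. Let $q_s(b)=q(b,b^\circ)$, taken from the first probe if $b\ne b^+$ and from the second if $b=b^+$. Stop when $\|q_s\|_\infty>\kappa$.
4. If $s=\kappa$, call the phase *far*. Keep only those $\vartheta'\in\mathcal C$ with $\|\Phi(\vartheta'-\vartheta)\|_\infty\ge\kappa_0:=\kappa^2/(4M)$.
5. Otherwise call the phase *near*. Keep only those $\vartheta'\in\mathcal C$ with $\|\Phi(\vartheta'-\vartheta)-sq_s\|_\infty\le\|sq_s\|_\infty/(7d)$.

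### 4.3 TWO ACTIONS: DESCENDING LEVELS

Let $\mathcal B=\{0,1\}$, and describe a policy by its log-odds $x$ for action $1$. A completed probe now reports the sign of the error in $x$, through $q(1,0)$, but gives its size only up to the factor $K'$.

An *edge* is the set of commitments supported on a given pair $\{a,a'\}$. Its *grid* consists of those whose probabilities are multiples of $1/N$. We take $N=\lceil T^{1/4}\rceil$ if $K\le T^{2/5}$, and $N=\lceil T^{1/5}\rceil$ otherwise. On an edge, the quantal response has log-odds $\langle\pi,z\rangle$ for an unknown $z\in[-H,H]^2$.

Fix a level $v$. For each grid point $\pi$, let $I_\pi$ be the set of $x\in[-H,H]$ with promised value at least $v$, and discard $\pi$ if this set is empty. The promised value is monotone in $x$, so $I_\pi$ is $[x_\pi,H]$ or $[-H,x_\pi]$. Put $\ell_\pi(w)=x_\pi-\langle\pi,w\rangle$ in the first case, and its negative in the second. Then
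$$f_\theta(\pi)\ge v\iff \ell_\pi(z)\le0.\tag{3}$$
Let $\Lambda=\min_\pi\ell_\pi$ over the remaining grid points of the edge, with $\min\emptyset=\infty$.

**Level$(v)$.** Treat the edges in turn, and terminate when all are finished. On each edge, start with $P=[-2H,2H]^2$ and repeat the following while $\Lambda\le0$ somewhere on $P$.

1. Let $w$ be the centroid of $P$ if $\Lambda\le0$ there. Otherwise take any $w\in P$ with $\Lambda(w)=0$. Probe at $(\pi,x_\pi)$, where $\ell_\pi(w)=\Lambda(w)$.
2. If the probe reports $\ell_\pi(z)>0$, *cut* $P$ down to $P\cap\{\delta/2\le\ell_\pi\le2K'\delta\}$.
3. Otherwise keep this $\pi$ for all remaining rounds, and search $I_\pi$ for $\langle\pi,z\rangle$ by bisection, probing each midpoint.

**Algorithm 2 ($n=2$).** Set $v_0=1$ and $s_1=1/T$. For $k=1,2,\dots$, run Level$(v_k)$ with $v_k=v_{k-1}-s_k$. If it terminates when the run has lasted $t_k$ rounds in total, set $s_{k+1}=s_k(1+t_k/T)$.

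The steps can grow because rounds spent at too high a level earn a surplus, which pays for a later undershoot.

### 4.4 BOUNDED TRUST: A NEWTON UPDATE

Define the positive semidefinite $d\times d$ matrix $X_\pi$ by $w^\top X_\pi w=\operatorname{Var}(w^\pi)$, where the variance is under the uniform distribution on $\mathcal B$. Note that $X_\pi\preceq I$.

**Algorithm 3 ($K<\infty$).** Start with $\vartheta_1=0$ and $V_0=I$. In round $t$, let $\omega_t(\pi)=\operatorname{tr}(V_{t-1}^{-1}X_\pi)$, and announce
$$\pi_t\in\arg\max_\pi\ \langle\tilde u^\pi,S(\vartheta_t^\pi)\rangle+K\sqrt T\,\omega_t(\pi),\qquad y_t=S(\vartheta_t^{\pi_t}).$$
Set $V_t=V_{t-1}+X_{\pi_t}$ and $\xi_t=\pi_t\otimes(e_{b_t}-y_t)$. Let $\vartheta_{t+1}$ be the projection of $\vartheta_t+Ke^HV_t^{-1}\xi_t$ onto $\Theta$ in the norm $\|\cdot\|_{V_t}$.

## 5 MAIN RESULTS

Below, $c,C>0$ are absolute constants. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

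### 5.1 MINIMAX REGRET UNDER HIDDEN TRUST

**Theorem 5.1** (Three or more actions). *If $n\ge3$, then for every $K\in[1,\infty]$,*
$$c\sqrt T\le\mathfrak R(T,K)\le(de^H)^{Cn}\sqrt T\,\log^{3/2}T .$$
*The upper bound is achieved by Algorithm 1, which does not use $K$.*

**Theorem 5.2** (Two actions). *Let $n=2$, $K\in[1,\infty]$ and $\psi=\min\{K^{1/4}\sqrt T,\,T^{3/5}\}$. Then*
$$c\,\psi\le\mathfrak R(T,K)\le(de^H)^{C}\,\psi\,\log^2T .$$
*The upper bound is achieved by Algorithm 2. If $K\ge512$ and $T\ge32$, the lower bound holds for $\mathbb E\,\mathrm{Reg}$ alone, with $u$ and $\eta$ known and with $\tau_t$ a fixed function of $(\pi_t,y_t)$.*

**A redundant action helps.** Listing each of two follower actions twice changes neither the attainable payoffs nor the equilibrium value. With unbounded trust, it nevertheless lowers the rate from $T^{3/5}$ to $\sqrt T$.

**Obedience can hurt.** A follower who ignores recommendations ($K=1$) can be led at rate $\sqrt T$. The follower in our lower bound is always at least as obedient as that one. He uses his obedience to make almost all commitments look equally good.

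### 5.2 ABSOLUTE REGRET AND PARAMETER MISSPECIFICATION

**Theorem 5.3** (Bounded trust). *For all $n\ge2$ and $K<\infty$, Algorithm 3 satisfies*
$$\max\{\mathbb E\,\mathrm{Reg}^{\rm abs},\ \mathbb E\,\mathrm{Reg}^{\rm ICV}\}\le23e^{4H}Kd\sqrt T\log(1+T).$$
*If $K\ge3$, every leader has $\mathbb E\,\mathrm{Reg}^{\rm abs}\ge c\min\{K\sqrt T,T\}$ on some instance.*

Suppose that $\eta$ and $\tau$ are known up to $\zeta$, as in Theorem 6.4 and Corollary 6.5 of Anonymous (2026). Take $H=\max\{1,\hat\eta+\zeta\}$ and $K=1+(\hat\eta+\zeta)(\hat\tau+\zeta)$. For fixed behavioral parameters, Theorem 5.3 replaces their $\widetilde O(d^2\sqrt T+\zeta T)$ by $\widetilde O(d\sqrt T)$ in expectation. Its lower bound explains why Theorems 5.1 and 5.2 concern standard regret: with unbounded trust, absolute regret is linear.

## 6 CONCLUSION

We determined the dependence of minimax regret on the horizon and on the range of hidden trust, up to logarithms, and found a separation between two and three follower actions. We did not determine its dependence on the size of the game. In particular, our constants are exponential in $H$, and the constant in Theorem 5.1 is also exponential in $n$. Whether the latter is necessary remains open. Our guarantees are statistical, and we do not claim that the optimistic maximizations can be computed efficiently.

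## A REGRET ANALYSIS OF MAIN THEOREMS

### A.1 AUXILIARY LEMMAS

Let $\mathcal E$ be the event that, for every action $b$ and every interval $I$ of rounds,
$$\Big|\sum_{t\in I}\big(\mathbf 1\{b_t=b\}-\nu_t(b)\big)\Big|\le\sqrt{|I|L}.$$
The Azuma–Hoeffding inequality and a union bound give $\Pr(\mathcal E)\ge1-1/T$.

**Reduction to known $u$.** Replacing $u$ by $\tilde u$ can only increase $v^*$. Also, $\langle(\tilde u-u)^{\pi_t},\nu_t\rangle$ is at most the conditional probability $p_t^{\rm new}$ of observing a new pair, and $\mathbb E\sum_tp_t^{\rm new}\le d$.

Suppose that on $\mathcal E$ every initial segment of a run has both regrets at most $R$, computed with $\tilde u$. There are at most $d+1$ runs, so both expected regrets are at most $(d+1)(R+1)$. For Algorithms 1 and 2 it therefore suffices to analyze an initial segment of one run, on $\mathcal E$, with $u$ known.

The following lemmas are proved in Appendix C.

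**Lemma A.1** (Probes). *On $\mathcal E$, a probe at $(\pi,x)$ has the following properties, where $h=\theta^\pi-x$.*

*(a) Its first $k$ rounds have total IC violation at most $\Gamma\sqrt k$, where $\Gamma=3ne^{H+1}\sqrt L/\kappa^2$.*

*(b) If it completes, then $T^{-1/2}\le\delta\le\operatorname{osc}(h)\le K'\delta$.*

*(c) If it completes, then for each $b,b'$ there is $\chi>0$ with $|\log\chi|\le2\operatorname{osc}(h)\le\log M$ and*
$$\Big|q(b,b')-\chi\,\frac{h_b-h_{b'}}{\operatorname{osc}(h)}\Big|\le2\kappa^2 .$$

**Lemma A.2** (Sparse commitments). *Some maximizer of $f_\theta$ is supported on at most $n$ actions.*

**Lemma A.3** (Nudges). *On $\mathcal E$, a phase of Algorithm 1 starts $O(\log T)$ probes. Let $g=\Phi(\theta-\vartheta)$. A far phase has $\|g\|_\infty\ge\kappa_0$. A near phase has*
$$\|sq_s-g\|_\infty\le\frac{\|g\|_\infty}{8d},\qquad \|g\|_\infty\ge\frac{\kappa}{16M\sqrt T}.$$

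**Lemma A.4** (Levels). *Let $\bar v$ be the maximum of $f_\theta$ over all grid points. Every announcement of Level$(v)$ has promised value at least $v$. On $\mathcal E$, the procedure terminates only if $\bar v<v$, and it starts at most*
$$J=O\big(m^2\min\{N,\sqrt{K'}\}\log(HT)\big)$$
*probes.*

### A.2 PROOF OF THE UPPER BOUND IN THEOREM 5.1

**Step 1: Optimism.** Lemma A.3 shows that $\theta$ survives every update. For a near phase, this uses $\|sq_s\|_\infty\ge\frac78\|g\|_\infty$. By Lemma A.2, every phase therefore has $f_\vartheta(\pi)\ge v^*$.

Raising the logit of $b^+$ mixes the old recommendation with the point mass at $b^+$. After lowering the logit of $b^-$, the old recommendation is a mixture of the new one and the point mass at $b^-$. Neither nudge lowers the promised value, so (2) gives $\mathrm{Reg}\le\mathrm{Reg}^{\rm ICV}$.

**Step 2: Counting far phases.** Index quantities by phase. If phase $i$ is far and $j>i$, then $\vartheta_j$ survived update $i$, so
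$$\|\vartheta_j^{\pi_i}-\vartheta_i^{\pi_i}\|_\infty\ge\kappa_0/2 .$$
Suppose that $\pi_i$ and $\pi_j$ have the same support and $\|\pi_i-\pi_j\|_\infty<\kappa_0/(4nH)$. Then $\|\vartheta_j^{\pi_j}-\vartheta_j^{\pi_i}\|_\infty<\kappa_0/4$, and hence $\|\vartheta_j^{\pi_j}-\vartheta_i^{\pi_i}\|_\infty>\kappa_0/4$.

Thus, for each support, the points $(\pi_j,\vartheta_j^{\pi_j}/H)$ of far phases are $\kappa_0/(4nH)$-separated in sup norm, in a unit cube of dimension at most $2n$. There are at most $m^n$ supports. The number of far phases is therefore at most $m^n(1+4nH/\kappa_0)^{2n}$.

**Step 3: Counting near phases.** Consider the symmetric convex sets
$$E_j=\Big\{w\in[-H,H]^d:\ \|\Phi_iw\|_\infty\le\frac{\|g_i\|_\infty}{2d}\ \text{ for all near }i<j\Big\}.$$
The vector $w_j=\theta-\vartheta_j$ lies in $E_j$. Indeed, for a near phase $i<j$, Lemma A.3 and the update rule give
$$\|\Phi_iw_j\|_\infty=\|g_i-\Phi_i(\vartheta_j-\vartheta_i)\|_\infty\le\Big(\frac1{8d}+\frac98\cdot\frac1{7d}\Big)\|g_i\|_\infty\le\frac{\|g_i\|_\infty}{2d}.$$

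Let phase $j$ be near, and let $\phi$ be a signed coordinate of $\Phi_j$ with $\phi(w_j)=\|g_j\|_\infty$. The set
$$\tfrac1{2d}w_j+\big(1-\tfrac1{2d}\big)\big(E_j\cap\{\phi>0\}\big)$$
and its negative are disjoint subsets of $E_j\setminus E_{j+1}$. Together they have volume $(1-\frac1{2d})^d\operatorname{vol}(E_j)\ge\frac12\operatorname{vol}(E_j)$. Each near phase therefore removes at least half the volume.

By Lemma A.3, every $E_j$ contains the centered cube of half-side $\kappa/(64Md\sqrt T)$. Hence there are at most $d\log_2(64MdH\sqrt T/\kappa)$ near phases.

**Step 4: Summation.** Including one unfinished phase, the run starts at most $(de^H)^{O(n)}\log^2T$ probes. By Lemma A.1(a) and Cauchy–Schwarz,
$$\mathrm{Reg}^{\rm ICV}\le\Gamma\,(de^H)^{O(n)}\sqrt T\log T.$$
Since $\Gamma\le(de^H)^{O(1)}\sqrt{\log T}$, the bound follows. ∎

### A.3 PROOF OF THE UPPER BOUND IN THEOREM 5.2

**Step 1: Grid error.** By Lemma A.2, $v^*$ is attained on an edge. Parametrize it by $p\in[0,1]$. There $f_\theta=u^\pi(0)+(u^\pi(1)-u^\pi(0))\,\sigma(\langle\pi,z\rangle)$, which gives $|f_\theta''|\le3H^2$. The maximizer is an endpoint or a critical point, so $\bar v\ge v^*-H^2/N^2$.

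**Step 2: Promised values.** Let $t_0=0$ and $T_k=t_k-t_{k-1}$, and define
$$A_k=\sum_{j<k}T_jv_j+(T-t_{k-1})v_k .$$
Then $A_1=Tv_0-1$ and
$$A_{k+1}=A_k-(T-t_k)s_{k+1}\ge A_k-Ts_k.$$
By induction, $A_k\ge Tv_{k-1}-1$. If level $k$ is reached, then $v_{k-1}\ge\bar v$ by Lemma A.4, so $A_k\ge T\bar v-1$.

View $A_k$ as a sum of $T$ nonincreasing terms. If round $t$ belongs to level $k$, the levels used in rounds $1,\dots,t$ are the first $t$ of these terms. Their sum is thus at least $t\bar v-1$. By (2), every initial segment satisfies
$$\mathrm{Reg}\le\mathrm{Reg}^{\rm ICV}+1+H^2T/N^2.\tag{4}$$

**Step 3: Durations.** Suppose that $F\ge1$ levels have terminated. Then $v_F>0$, so $F\le T$ and $s_{F+1}\le2$. It follows that $\prod_{k\le F}(1+t_k/T)\le2T$. Since $1+a\ge2^a$ on $[0,1]$,
$$\sum_{k\le F}(F-k+1)T_k=\sum_{k\le F}t_k\le T\log_2(2T).$$
Cauchy–Schwarz gives
$$\sum_{k\le F}\sqrt{T_k}\le\sqrt{T\log_2(2T)\,(1+\log T)} .$$

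By Lemmas A.1(a) and A.4, level $k$ incurs IC violation at most $\Gamma\sqrt{JT_k}$. An unfinished level incurs at most $\Gamma\sqrt{JT}$. Therefore
$$\mathrm{Reg}^{\rm ICV}\le(de^H)^{O(1)}\min\{\sqrt N,K^{1/4}\}\sqrt T\log^2T .$$
Substituting the choice of $N$ here and in (4) proves the bound. ∎

### A.4 PROOF OF THE UPPER BOUND IN THEOREM 5.3

Let $h_t=(\theta-\vartheta_t)^{\pi_t}$ and $W_t=\|\theta-\vartheta_{t+1}\|_{V_t}^2$. Write $\mathbb E_t$ for expectation given everything before $a_t,b_t$ are drawn. Every logit vector in this proof lies in $[0,H]^n$, so its softmax is within a factor $e^H$ of uniform.

**Step 1: Estimation.** Differentiating along the segment in (1) gives
$$\mathbb E_t\langle\xi_t,\theta-\vartheta_t\rangle=\langle\nu_t-y_t,h_t\rangle=\int_0^{\alpha_t}\operatorname{Var}_{S(x_t+ah_t)}(h_t)\,da\ge\frac{\operatorname{Var}(h_t)}{Ke^H}.$$
For $w\in\mathbb R^n$ with uniform mean $\bar w$,
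$$\mathbb E_t\langle e_{b_t}-y_t,w\rangle^2\le2\mathbb E_{\nu_t}(w-\bar w)^2+2\mathbb E_{y_t}(w-\bar w)^2\le4e^H\operatorname{Var}(w).$$
Thus $\mathbb E_t\xi_t\xi_t^\top\preceq4e^HX_{\pi_t}$. Projection does not increase the distance to $\theta$, so
$$W_t\le W_{t-1}+\operatorname{Var}(h_t)-2Ke^H\langle\xi_t,\theta-\vartheta_t\rangle+K^2e^{2H}\|\xi_t\|_{V_t^{-1}}^2 .$$
Taking expectations gives $\mathbb E_tW_t\le W_{t-1}+4K^2e^{3H}\omega_t(\pi_t)$.

The eigenvalues of $V_{t-1}^{-1}X_{\pi_t}$ lie in $[0,1]$, where $a\le2\log(1+a)$. Hence
$$\sum_t\omega_t(\pi_t)\le2\log\det V_T\le2d\log(1+T).$$
Since $W_0\le dH^2$, we obtain $\mathbb EW_t\le9K^2e^{3H}d\log(1+T)$ for every $t$.

**Step 2: Regret.** Fix $\pi$ and let $h=(\theta-\vartheta_t)^\pi$. The derivative of the path $\nu=S(\vartheta_t^\pi+ah)$, $a\in[0,1]$, has $\ell_1$-norm $\mathbb E_\nu|h-\mathbb E_\nu h|\le\sqrt{e^H\operatorname{Var}(h)}$. Moreover, $\operatorname{Var}(h)\le W_{t-1}\omega_t(\pi)$. By the AM–GM inequality, any two points of the path are within total variation distance
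$$\varepsilon_t(\pi):=K\sqrt T\,\omega_t(\pi)+\frac{e^HW_{t-1}}{K\sqrt T}.$$

In particular, $\mathrm{TV}(y_t,\nu_t)\le\varepsilon_t(\pi_t)$ and $\mathrm{SubOpt}_t\ge-\varepsilon_t(\pi_t)$. For an optimal commitment $\pi^*$, the choice of $\pi_t$ gives
$$\begin{aligned}v^*&\le\langle\tilde u^{\pi^*},S(\vartheta_t^{\pi^*})\rangle+\varepsilon_t(\pi^*)\le\langle\tilde u^{\pi_t},y_t\rangle+\varepsilon_t(\pi_t)\\&\le\langle u^{\pi_t},\nu_t\rangle+2\varepsilon_t(\pi_t)+p_t^{\rm new}.\end{aligned}$$
Thus $|\mathrm{SubOpt}_t|\le2\varepsilon_t(\pi_t)+p_t^{\rm new}$. Step 1 gives $\mathbb E\sum_t\varepsilon_t(\pi_t)\le11e^{4H}Kd\sqrt T\log(1+T)$, which completes the proof. ∎

## B LOWER BOUNDS

All instances have $\eta=1$. Shifting the logits of a set of actions by $a$ produces KL divergence at most $a^2/8$, because the log-partition function has second derivative at most $1/4$ in that direction.

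### B.1 THE BOUNDS $\sqrt T$ AND $\min\{K\sqrt T,T\}$

Let $\mathcal B_1$ contain $\lfloor n/2\rfloor$ actions, and let $u(a,b)=\mathbf 1\{b\in\mathcal B_1\}$. Compare $r=0$ with $r=\epsilon u$, under constant $\alpha_t=\alpha$, where $\epsilon=\min\{1,1/(\alpha\sqrt T)\}$.

The two transcript laws have KL divergence at most $1/8$, and hence total variation distance at most $1/4$. Consequently, if two nonnegative losses sum to at least $R$ on every transcript, one of them has expectation at least $3R/8$ under its own instance.

Since $\sigma'\ge1/6$ on $[-1,1]$, the masses that the two quantal responses give to $\mathcal B_1$ differ by at least $\epsilon/6$.

For $\alpha=1$, the two IC violations of any announcement therefore sum to at least $\epsilon/6$. This proves $\mathfrak R(T,K)\ge c\sqrt T$ for all $n$ and $K$.

For $\alpha=1/K\le1/3$, the two expected rewards of any announcement differ by at most $\alpha\epsilon/4\le\epsilon/12$, while the two values of $v^*$ differ by at least $\epsilon/6$. The absolute suboptimalities thus sum to at least $\epsilon/12$. This proves the lower bound in Theorem 5.3. ∎

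### B.2 PROOF OF THE LOWER BOUND IN THEOREM 5.2

If $K<512$ or $T<32$, then $\psi=O(\sqrt T)$ and Appendix B.1 applies. Otherwise set
$$N=\big\lfloor\min\{\sqrt{K/128},\,T^{1/5}\}\big\rfloor\ge2,\qquad s=(N/T)^{1/4},\qquad\epsilon=s^2/32 .$$
Lowering the cap only restricts the follower, so we may assume $K=128N^2$. Note that $Ns\le1$.

**Step 1: Rewards.** Fix $a_1\in\mathcal A$ and write $p=\pi(a_1)$. Let $u(\cdot,0)=0$, $u(a_1,1)=1$, and $u(a,1)=2/3$ for $a\ne a_1$. A response with log-odds $w$ earns the leader $\frac{2+p}3\sigma(w)$. This equals $1/3$ exactly when
$$w=G(p):=-\log(1+p).$$

For $i=1,\dots,N$, let $G_i$ be the tangent line to $G$ at $p_i=is$. It takes values in $[-1,0]$ on $[0,1]$. In instance $i$, set $r(\cdot,0)=1$, $r(a_1,1)=1+G_i(1)$, and $r(a,1)=1+G_i(0)$ for $a\ne a_1$. The quantal response then has log-odds $G_i(p)$. Since $G$ is convex, $v^*=1/3$.

Let $D_i=G(p)-G_i(p)$. From $1/4\le G''\le1$ we get
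$$\frac{(p-p_i)^2}8\le D_i\le\frac12,\qquad \max_jD_j-D_i\le Ns\,(|p-p_i|+Ns).\tag{5}$$
For the last inequality, note that the derivative of the tangent's value with respect to the tangency point $p'$ is $G''(p')(p-p')$.

**Step 2: Trust rules.** Measure log-odds by their *offset* from $G(p)$. If the recommendation has offset $\xi$, then by (1) the follower in instance $i$ can produce any offset between $-D_i$ and
$$\bar o_i=(1-1/K)\xi-D_i/K .$$
Define
$$o_0=\min\{\bar o_1,\dots,\bar o_N,-\epsilon\},\qquad o_i=\max\{o_0,\ \min\{\bar o_i,-D_i\}\}.$$
Since $\min\{\bar o_i,-D_i\}\le o_i\le\bar o_i$, the offset $o_i$ is feasible. The follower in instance $i$ always chooses it, so his trust depends only on the current announcement.

We have $o_i\le0$, and $\sigma'\ge1/10$ on $[-2,0]$. Every round in instance $i$ therefore satisfies
$$\mathrm{SubOpt}\ge\min\{1,|o_i|\}/15 .\tag{6}$$

**Step 3: Information and cost.** Let $\lambda=\min\{1,|o_0|\}\ge\epsilon$. Call an announcement a *hit for $i$* if $o_0=-\epsilon$ and $D_i<\epsilon$. By (5), a hit requires $|p-p_i|<s/2$, so an announcement is a hit for at most one $i$. We claim that
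$$\sum_{i=1}^N(o_i-o_0)^2\le\epsilon\lambda,\qquad\text{and}\qquad |o_i|\ge\lambda/2\ \text{ unless the announcement is a hit for }i.\tag{7}$$

Let $\varrho=\sqrt{\lambda/\epsilon}\ge1$. If $o_i\ne o_0$, then $D_i<\lambda$, so $|p-p_i|<\varrho s/2$ by (5).

Suppose first that $o_0=-\epsilon$. Then $o_i\ne o_0$ only for a hit, and in that case $|o_i-o_0|\le\epsilon$. This gives (7).

Otherwise $o_0=\min_j\bar o_j$. At most $\min\{N,2\varrho\}$ indices have $o_i\ne o_0$. For each of them, (5) gives
$$0\le o_i-o_0\le\frac{\max_jD_j-D_i}{K}\le\epsilon\Big(\frac{\varrho}{8N}+\frac14\Big)\le\frac\lambda2 .$$
The sum of the squares is at most $\epsilon^2(\varrho^2/32+\varrho/4)\le\epsilon\lambda$. This proves (7).

**Step 4: Change of measure.** Let $\mathbb P_i$ be the transcript law in instance $i$. Let $\mathbb P_0$ be the auxiliary law under which the response always has offset $o_0$. Stop the transcript at the first round in which $\sum_t\lambda_t\ge\epsilon T$. This occurs by round $T$, and the stopped sum is at most $\epsilon T+1$.

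Since $\epsilon^2T=N/1024$, the chain rule and (7) give, for the stopped laws,
$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\epsilon(\epsilon T+1)}{8N}\le\frac1{50}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$.

Let $F_i$ be the event that the stopped transcript contains more than $T/2$ hits for $i$. These events are disjoint, so some $i$ has $\mathbb P_i(F_i)\le1/N+1/10\le3/5$.

Each hit has $\lambda=\epsilon$. Outside $F_i$, the rounds that are not hits for $i$ therefore have $\sum\lambda_t\ge\epsilon T/2$. By (6) and (7), they contribute regret at least $\epsilon T/60$, and no round contributes negative regret. Hence
$$\mathbb E_i\,\mathrm{Reg}\ge\frac{\epsilon T}{150}=\frac{\sqrt{NT}}{4800}\ge c\,\psi .\qquad∎$$

## C PROOFS OF AUXILIARY LEMMAS

### C.1 PROOF OF LEMMA A.1

We have $y(b)\ge e^{-H-1}/n$ and $\operatorname{osc}(h)\le2H+1$. Let $\bar\rho=\sum_t\nu_t/y$, summed over the first $k$ rounds of the probe. On $\mathcal E$, $\operatorname{osc}(\rho-\bar\rho)\le\beta_k$.

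By (1), $\nu_t(b)/y(b)=e^{\alpha_th_b}/\mathbb E_ye^{\alpha_th}$. The mean value theorem gives
$$\bar\rho(b)-\bar\rho(b')=\Big(\sum_t\alpha_t\Big)\chi_{bb'}(h_b-h_{b'}),\qquad|\log\chi_{bb'}|\le\operatorname{osc}(h).\tag{8}$$

(a) All the vectors $\nu_t/y$ order the actions as $h$ does, and each has mean $1$ under $y$. Hence
$$\sum_t\mathrm{TV}(y,\nu_t)\le\tfrac12\sum_t\operatorname{osc}(\nu_t/y)=\tfrac12\operatorname{osc}(\bar\rho).$$
The probe had not completed after $k-1$ rounds, and one round changes $\operatorname{osc}(\rho)$ by at most $ne^{H+1}\le\beta_k$. Thus $\operatorname{osc}(\bar\rho)\le3\beta_k/\kappa^2$, which proves (a).

(b) At completion, $\operatorname{osc}(\rho-\bar\rho)\le\kappa^2\operatorname{osc}(\rho)$, so $\operatorname{osc}(\bar\rho)/\operatorname{osc}(\rho)\in[1/2,3/2]$. By (8),
$$\frac{k\operatorname{osc}(h)}{KM}\le\operatorname{osc}(\bar\rho)\le kM\operatorname{osc}(h).$$
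This gives $\delta\le\operatorname{osc}(h)\le K'\delta$. Also, $\delta\ge\beta_k/(2M\kappa^2k)\ge T^{-1/2}$.

(c) The difference $\rho/\operatorname{osc}(\rho)-\bar\rho/\operatorname{osc}(\bar\rho)$ has oscillation at most $2\kappa^2$. Dividing (8) by the same identity for a maximizer and a minimizer of $h$ gives the claim. ∎

### C.2 PROOF OF LEMMA A.2

Let $\pi^*$ be optimal. Maximize the linear function $\pi\mapsto\langle u^\pi,S(\theta^{\pi^*})\rangle$ over those $\pi\in\Delta(\mathcal A)$ for which $\theta^\pi-\theta^{\pi^*}$ is a constant vector. On this set, the objective equals $f_\theta$. The program has $n$ equality constraints, including normalization, so an optimal vertex has at most $n$ nonzero coordinates. ∎

### C.3 PROOF OF LEMMA A.3

Write $\|g\|=\|g\|_\infty$. In the probe that supplies $q_s(b)$, neither $b$ nor $b^\circ$ is nudged, so $h_b-h_{b^\circ}=g_b$. Lemma A.1(c) and the triangle inequality give
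$$\Big|q_s(b)-\frac{\chi g_b}{\operatorname{osc}(h)}\Big|\le2\kappa^2,\qquad|\operatorname{osc}(h)-s|\le2\|g\|.\tag{9}$$

Suppose that $\|q_s\|_\infty\le\kappa$. Then (9) gives $\|g\|\le2M\kappa(s+2\|g\|)$, and therefore
$$\|g\|\le4M\kappa s.\tag{10}$$
In this case $\operatorname{osc}(h)\le2s$, so Lemma A.1(b) forces $s\ge1/(2\sqrt T)$. A phase thus reaches only $O(\log T)$ scales.

Suppose instead that $\|q_s\|_\infty>\kappa$. Then
$$\|g\|\ge\kappa s/(4M).\tag{11}$$
Indeed, if (11) failed, we would have $\operatorname{osc}(h)\ge s/2$, and (9) would give $\|q_s\|_\infty\le\kappa/2+2\kappa^2\le\kappa$. Taking $s=\kappa$ proves the claim for far phases.

In a near phase, (10) holds at scale $2s$ and (11) holds at scale $s$. Since $2s\ge1/(2\sqrt T)$, we get $\|g\|\ge\kappa/(16M\sqrt T)$.

Moreover, $|\operatorname{osc}(h)/s-1|\le16M\kappa\le1/64$ and $|\log\chi|\le4\kappa$. These imply $|\chi s/\operatorname{osc}(h)-1|\le18M\kappa$. By (11), $2\kappa^2s\le8M\kappa\|g\|$. Multiplying the first inequality in (9) by $s$ now gives
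$$\|sq_s-g\|_\infty\le26M\kappa\|g\|\le\|g\|/(8d).\qquad∎$$

### C.4 PROOF OF LEMMA A.4

We use two classical facts about a planar convex body. First, a half-plane that excludes its centroid contains at most $5/9$ of its area (Grünbaum, 1960). Second, some affine image of the body lies between concentric discs of radii $1/2$ and $1$ (John, 1948).

**Step 1: Correctness.** Every probe uses a point of $I_\pi$, so its promised value is at least $v$. By Lemma A.1(c), the reported signs are correct. Each $\ell_\pi$ is $1$-Lipschitz, so Lemma A.1(b) shows that $P$ always contains the disc of radius $1/(2\sqrt T)$ around $z$. An edge is therefore finished only if $\Lambda(z)>0$. By (3), termination implies $\bar v<v$.

Bisection begins only when $\langle\pi,z\rangle\in I_\pi$. It starts $O(\log(HT))$ probes, because no probe can complete once the interval is shorter than $T^{-1/2}$.

It remains to count the cuts on one edge. After a cut at $\pi$, we have $\ell_\pi>0$ on $P$, so $\pi$ is not selected again. Hence there are at most $N+1$ cuts. We now prove the other bound, assuming $K<\infty$.

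**Step 2: Epochs.** End an *epoch* as soon as the area of $P$ is at most $5/9$ of its value at the start of the epoch. The area stays between $\pi/(4T)$ and $16H^2$, so there are $O(\log(HT))$ epochs. A cut at the centroid always ends its epoch.

Fix an epoch, with initial polygon $P_0$. Choose affine coordinates in which $P_0$ lies between the centered discs of radii $1/2$ and $1$. Consider the cuts that do not end the epoch, with points $w_i$, affine functions $\ell_i$ and outputs $\delta_i$. They satisfy $\ell_i(w_i)=\Lambda(w_i)=0$.

After each such cut, the area exceeds $\frac59\cdot\frac\pi4>\frac25$. A strip of width $W$ meets the unit disc in area at most $2W$, so $2K'\delta_i/\|\nabla\ell_i\|_2\ge1/5$. Therefore
$$\frac{\delta_i}{2\|\nabla\ell_i\|_2}\ge\epsilon:=\frac1{20K'} .$$

**Step 3: Packing on a convex curve.** Let $\omega_i=-\nabla\ell_i/\|\nabla\ell_i\|_2$. For $i<j$, the point $w_j$ survived cut $i$, and $\ell_j(w_i)\ge\Lambda(w_i)=0$. These two facts give
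$$\langle\omega_i,w_i-w_j\rangle\ge\epsilon,\qquad\langle\omega_j,w_j-w_i\rangle\ge0 .$$
Consequently,
$$\|(w_i+\omega_i)-(w_j+\omega_j)\|_2^2\ge4\langle\omega_i-\omega_j,w_i-w_j\rangle\ge4\epsilon .$$

The set $Q=P_0\cap\{\Lambda\ge0\}$ is convex, and $\omega_i$ is an outer unit normal to $Q$ at $w_i$. Thus every $w_i+\omega_i$ lies on the boundary of the unit neighborhood of $Q$. This boundary is a convex curve inside a disc of radius $2$, so its length is at most $4\pi$. It contains at most $2\pi/\sqrt\epsilon=O(\sqrt{K'})$ points that are pairwise $2\sqrt\epsilon$ apart.

Each epoch therefore contains $O(\sqrt{K'})$ cuts. Summing over the epochs and the $\binom m2$ edges proves the lemma. ∎
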